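# An S-Lemma for Several Constraints and Global Optimality Criteria for Nonconvex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function is minimized under $m$ quadratic inequalities in $\mathbb R^n$. No convexity is required, but the strictly feasible points are assumed to be dense in the feasible set. We show that a feasible point is a global solution iff the space can be cut along pencils of hyperplanes, at most $m(m-1)/2$ times in succession, so that a homogenized Lagrangian is positive semidefinite on each resulting section. This number does not depend on $n$. For two convex constraints the pencil is explicit, which closes the gap between the necessary and the sufficient multiplier conditions for the Celis–Dennis–Tapia problem. Up to any prescribed tolerance, the criterion reduces to finitely many copositivity conditions on cones with $O(m^2)$ facets. No tolerance is needed at a unique nondegenerate solution if one constraint is strictly convex.

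**Key Words.** Copositive matrices, S-lemma, quadratic constraints, global optimality conditions.

## 1. Introduction

Danninger (Ref. 1) characterized the global minimizers of a concave quadratic function over a polyhedron by splitting the tangent cone into pieces and imposing one copositivity condition on each. Under a single quadratic constraint, the S-lemma (Ref. 2) gives an exact criterion with one multiplier and one semidefiniteness condition. We ask which criterion of this kind holds under several quadratic constraints.

Hiriart-Urruty (Ref. 3) extended the $\epsilon$-subdifferential approach of Ref. 1 to convex quadratic constraints, but the resulting inequality is no longer quadratic in the direction. Multiplier conditions leave a gap already for two ellipsoids, the Celis–Dennis–Tapia (CDT) problem. There, a Lagrangian Hessian with at most one negative eigenvalue is necessary (Refs. 4–5), and copositivity on the tangent cone is sufficient. Bomze and Overton (Ref. 6) obtain a full characterization in the degenerate case.

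We show that the multiplier rule becomes exact once the multiplier may depend on at most $m(m-1)/2$ scalar parameters, each of which selects a hyperplane from a pencil. For $m=1$ this is the S-lemma. For $m=2$ one parameter suffices.

The closest earlier results concern families of quadratic forms whose maximum is nonnegative. Yuan (Ref. 4) finds a semidefinite convex combination of two such forms, and Chen and Yuan (Ref. 7) bound the index of a combination of more. Arutyunov (Ref. 8) shows that combinations of bounded index suffice to keep the maximum nonnegative; this condition must still be verified at every point. Refs. 9–10 study solvability through the topology of the index function. Branching on linear functions has been used successfully for the CDT problem (Ref. 11). For fixed $m$, polynomial algorithms based on real algebraic geometry are known (Refs. 12–13), and we claim no improvement of their complexity.

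Section 2 contains the theorem on quadratic forms, its consequence for local optimality, and lower bounds. Section 3 derives the global criteria. Section 4 turns them into finitely many copositivity conditions.

## 2. Multipliers for a Family of Quadratic Forms

We identify a quadratic form with its symmetric matrix and write $Q(x,y)=x^TQy$ and $Q(x)=Q(x,x)$. The form is $\Gamma$-copositive iff $Q(x)\ge0$ for all $x$ in the cone $\Gamma$.

**Definition 2.1.** A *pencil* in a subspace $W\subset\mathbb R^N$ is the set of all hyperplanes of $W$ that contain a fixed subspace of codimension 2 in $W$, its *axis*. A *sweep* of $W$ of depth at most $D$ is a family of subspaces of one of two kinds:

(i) the family $\{W\}$;

(ii) if $D\ge1$, a union of sweeps of depth at most $D-1$, one for each hyperplane of a pencil in $W$.

Each member of such a sweep has codimension at most $D$ in $W$ and is specified by at most $D$ angles. The hyperplanes of a pencil cover $W$. Hence the members of a sweep cover $W$, however the axes are chosen.

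**Theorem 2.1.** Let $\mathcal Q$ be a nonempty compact convex set of quadratic forms on $\mathbb R^N$, of dimension at most $m$, and let $W\subset\mathbb R^N$ be a subspace. The following are equivalent:

(a) $\max_{Q\in\mathcal Q}Q(x)\ge0$ for all $x\in W$;

(b) there is a sweep of $W$ of depth at most $m(m-1)/2$ such that, on each member, some $Q\in\mathcal Q$ is positive semidefinite.

The main case is the convex hull of $m+1$ forms. The proof needs two lemmas. The first eliminates a step length, as Refs. 1 and 3 do along the rays from a feasible point. On suitable subspaces, this elimination also removes one dimension from $\mathcal Q$.

**Lemma 2.1.** Assume (a), and let $p\in W$ satisfy $Q(p)\le0$ for all $Q\in\mathcal Q$. Put
$$V=\{z\in W: Q(p,z)=0\text{ for all }Q\in\mathcal Q\}.$$
Then $V$ has codimension at most $m$ in $W$. For each $y\in W\setminus V$, the set
$$\mathcal Q_y=\{Q\in\mathcal Q:Q(p,y)=0\}$$
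is nonempty, has dimension at most $m-1$, and satisfies (a) on $V+\mathbb Ry$.

**Proof.** We first show that
$$\text{for each } z\in W,\text{ some } Q\in\mathcal Q\text{ has } Q(p,z)=0\text{ and }Q(z)\ge0. \tag{1}$$
Otherwise, the compact convex set $\{(Q(z),Q(p,z)):Q\in\mathcal Q\}$ misses the ray $\mathbb R_+\times\{0\}$. Separation gives $a\ge0$ and $b\in\mathbb R$ with
$$aQ(z)+bQ(p,z)<0,\qquad\text{for all }Q\in\mathcal Q.$$
By compactness we may increase $a$ slightly, so assume $a>0$. With $t=b/(2a)$,
$$Q(z+tp)=Q(z)+2tQ(p,z)+t^2Q(p)<0,\qquad\text{for all }Q\in\mathcal Q.$$
This contradicts (a) and proves (1).

Now assign to $z$ the affine function $Q\mapsto Q(p,z)$ on $\mathcal Q$. This assignment is linear, has kernel $V$, and takes values in a space of dimension at most $m+1$. By (1), the constant function 1 is not among its values. Hence $V$ has codimension at most $m$.

For $y\notin V$, the function assigned to $y$ is not identically zero but has a zero. So $\mathcal Q_y$ is nonempty and of dimension at most $m-1$. If $z\in V+sy$ with $s\ne0$, then $Q(p,z)=sQ(p,y)$, and the form given by (1) lies in $\mathcal Q_y$. Thus $\max_{Q\in\mathcal Q_y}Q(z)\ge0$. The case $s=0$ follows by continuity. □

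**Lemma 2.2.** (i) If each member of a sweep of depth at most $D$ is replaced by a sweep of it of depth at most $D'$, the result is a sweep of depth at most $D+D'$.

(ii) If $V$ has codimension $r\ge1$ in $W$, then $\{V+\mathbb Ry:y\in W\setminus V\}$ is a sweep of $W$ of depth at most $r-1$.

**Proof.** Assertion (i) follows by induction on $D$. In (ii), the family is $\{W\}$ if $r=1$. If $r\ge2$, choose a pencil whose axis contains $V$. Then $V$ has codimension $r-1$ in each of its hyperplanes, and induction applies. □

**Proof of Theorem 2.1.** Since a sweep covers $W$, (b) implies (a). For the converse, we use induction on $m$ and, for fixed $m$, on $\dim W$. The cases $m=0$ and $W=\{0\}$ are trivial. Let
$$\alpha=\min_{x\in W,\ \|x\|=1}\ \max_{Q\in\mathcal Q}Q(x)\ge0$$
be attained at $p$. It suffices to prove (b) for the translate $\mathcal Q-\alpha I$. So we may assume $\alpha=0$, and Lemma 2.1 applies to $p$.

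*Case 1: $V=W$.* Then $Q(z+tp)=Q(z)$ for all $z\in W$, $t\in\mathbb R$, and $Q\in\mathcal Q$. Apply the induction hypothesis to a complement of $\mathbb Rp$ in $W$, and add $\mathbb Rp$ to all axes and members.

*Case 2: $V\ne W$.* The subspaces $V+\mathbb Ry$, $y\in W\setminus V$, form a sweep of depth at most $m-1$. On each of them, apply the induction hypothesis to $\mathcal Q_y$. By Lemma 2.2, the total depth is at most
$$(m-1)+(m-1)(m-2)/2=m(m-1)/2. \qquad\square$$

The theorem also bears on the local conditions discussed in Section 2 of Ref. 1. Let $\bar x$ be a local solution of an inequality-constrained problem with $C^2$ data, satisfying the Mangasarian–Fromovitz condition. Denote by $\Gamma^*$ the critical cone and by $H_\lambda$ the Hessian of the Lagrangian. It is known that the multipliers form a nonempty polytope $\Lambda$, and that $\max_{\lambda\in\Lambda}d^TH_\lambda d\ge0$ for all $d\in\Gamma^*$ (Ref. 14). Theorem 2.1 therefore gives the following.

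**Corollary 2.1.** In this situation, suppose that $\Gamma^*$ is a subspace, and let $s=\dim\Lambda$. Then $\Gamma^*$ has a sweep of depth at most $s(s-1)/2$, on each member of which some $H_\lambda$, $\lambda\in\Lambda$, is positive semidefinite.

For $s\le1$, compare Ref. 15. We next examine how far Theorem 2.1 could be improved. Let $c_0,\dots,c_m\in\mathbb R^m$ be the vertices of a simplex containing the unit ball, so that $\max_i c_i^Tu\ge\|u\|$ for all $u$.

**Example 2.1.** Let $u:\mathbb R^N\to\mathbb R^m$ be a quadratic map with $\|u(x)\|=\|x\|^2$. The convex hull $\mathcal Q$ of the forms $c_i^Tu(x)-\|x\|^2$ satisfies (a). Call two unit vectors $x,y$ *opposite* if $u(y)=-u(x)$. In that case $Q(x)+Q(y)=-2$ for all $Q\in\mathcal Q$, so no member of the sweep in (b) contains both.

(i) Take $u(a,b)=(a^2-\|b\|^2,2ab)$ on $\mathbb R\times\mathbb R^{m-1}$. Every plane through $(1,0)$ contains a vector $(0,b)$ opposite to it. Hence some member is a line, and depth at least $m-1$ is needed.

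(ii) For $m=3$, take $u(a,b)=(|a|^2-|b|^2,2a\bar b)$ on $\mathbb C^2=\mathbb R^4$. The unit vectors of the real plane $\mathbb C(-\bar b,\bar a)$ are opposite to the unit vector $(a,b)$. So, within any real hyperplane $H$, every unit vector has an opposite. A sweep of depth at most 2 either has a member of dimension at least 3, or contains all planes of some hyperplane $H$ through some line. In both cases a member contains an opposite pair.

Thus the bound $m(m-1)/2$ in Theorem 2.1 is exact for $m\le3$.

One might hope that a sweep of the simple type in Lemma 2.2(ii), with $V$ of bounded codimension, always suffices. The multiplier would then depend only on a few linear functions fixed in advance. This fails for $m\ge5$, so the later axes must depend on the earlier hyperplanes.

**Theorem 2.2.** For each $m\ge5$ there is $\gamma_m>0$ such that, for infinitely many $N$, there are forms $Q_0,\dots,Q_m$ on $\mathbb R^N$ with the following properties:

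(a) $\max_iQ_i(x)>0$ for all $x\neq0$;

(b) if $V$ is a subspace of codimension $\kappa$, and for every $y$ some convex combination of the $Q_i$ is positive semidefinite on $V+\mathbb Ry$, then
$$\kappa\ge\gamma_m\log N\quad(m=5),\qquad \kappa\ge\gamma_mN^{1-2/(m-3)}\quad(m\ge6).$$

**Proof.** Let $r=m-3$, let $L\ge2$ be a power of 2, and put $T=\{1,\dots,L\}^r$ and $\eta=1/(16r^2L^4)$. The variables are $x=(\tau,t,z)\in\mathbb R\times\mathbb R^r\times\mathbb C^T$, so $N=1+r+2L^r$. Define
$$u_1=\|z\|^2-\tau^2+\eta\|t\|^2,\qquad u_2=\sum_{j\in T}|z_j|^2j-\tau t,\qquad u_3=\sum_{j\in T}z_j^2,$$
$$w=\sum_{j\in T}|z_j|^2\bigl(\|j\|^2-1/8\bigr)-\|t\|^2.$$
Then $u=(u_1,u_2,u_3)$ has $1+r+2=m$ real components.

For $\|z\|=1$, the numbers $\pi_j=|z_j|^2$ form a probability distribution on $T$. Denote its mean by $\xi$ and its variance by $\operatorname{var}(z)=\sum_j\pi_j\|j-\xi\|^2$. The equations $u_1=0$, $u_2=0$ read $\tau^2=1+\eta\|t\|^2$, $\tau t=\xi$. They have a solution $(\tau,t)$ by the intermediate value theorem. Every solution has $\|t\|^2\le rL^2$, and therefore
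$$w=\operatorname{var}(z)-1/8+\eta\|t\|^4,\qquad 0\le\eta\|t\|^4\le1/16. \tag{2}$$

*Assertion (a).* Let $u(x)=0$ with $x\ne0$. Then $z\ne0$, and we normalize $\|z\|=1$. From $u_3=0$ we get $\pi_j\le1/2$ for all $j$. Hence
$$\operatorname{var}(z)=\tfrac12\sum_{j,k}\pi_j\pi_k\|j-k\|^2\ge\tfrac12\Bigl(1-\sum_j\pi_j^2\Bigr)\ge\tfrac14,$$
and $w(x)>0$ by (2). By compactness, $w+\Theta\|u\|>0$ on the unit sphere for large $\Theta$. So the forms $Q_i=w+\Theta c_i^Tu$ satisfy (a).

*Assertion (b).* Let $Z$ consist of all $z$ such that both $(0,0,z)$ and $(0,0,\sqrt{-1}\,z)$ lie in $V$. This is a complex subspace of complex codimension at most $\kappa$.

Suppose that a unit vector $z\in Z$ has $\operatorname{var}(z)<1/16$. Choose $(\tau,t)$ with $u_1=0$, $u_2=0$. The points $x=(\tau,t,z)$ and $x'=(\tau,t,\sqrt{-1}\,z)$ lie in $V+\mathbb R(\tau,t,0)$ and satisfy $u(x)+u(x')=0$. By (2), $Q_i(x)+Q_i(x')<0$ for all $i$, contrary to the assumption on $V$.

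The variance is at most the second moment about any point. Consequently,
$$|z_k|^2\le16\sum_{j\ne k}\|j-k\|^2|z_j|^2,\qquad\text{for all }z\in Z,\ k\in T.$$
On $Z$, the coordinate $z_k$ is thus a linear functional of norm at most 4 of the vector $(\|j-k\|z_j)_{j\ne k}$. This gives a matrix $\Phi$ with
$$\Phi Z=\{0\},\qquad \Phi_{kk}=1,\qquad \sum_{j\ne k}|\Phi_{kj}|^2/\|j-k\|^2\le16\quad(k\in T). \tag{3}$$
In particular, $1\le\operatorname{rank}\Phi\le\kappa$.

For a power of two $R\le L$, partition $T$ into cubes of side $R$. Let $S_R$ be the sum of $|\Phi_{kj}|^2$ over all pairs $j\ne k$ in the same cube. Apply the inequality $|\operatorname{tr}B|^2\le\operatorname{rank}(B)\|B\|_F^2$ to each diagonal block. If $R^r\ge2\kappa$, this gives
$$S_R\ge(L/R)^r(R^{2r}/\kappa-R^r)\ge L^rR^r/(2\kappa).$$
A pair contributes to $S_R$ only if $R\ge\|j-k\|/\sqrt r$. Summing a geometric series and using (3), we get $\sum_RS_R/R^2\le(4r/3)\,16L^r$. Therefore
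$$\sum_{R\le L,\ R^r\ge2\kappa}R^{r-2}\le43r\kappa,$$
where $R$ runs over powers of two. If $2\kappa\ge L^{r-1}$, the claimed bounds hold already. Otherwise, the sum is at least $L^{r-2}$ for $r\ge3$, and at least $\frac12\log_2L$ for $r=2$. This proves (b). □

## 3. Global Optimality Conditions Under Quadratic Constraints

Consider the problem
$$f(x)\to\min,\qquad\text{s.t. }g_i(x)\le0,\quad1\le i\le m, \tag{4}$$
where $f$ and the $g_i$ are polynomials of degree at most 2 on $\mathbb R^n$. A point is *strictly feasible* if all constraints hold strictly. We use the following regularity assumption:

**(R)** Every feasible point is a limit of strictly feasible points.

It holds for convex constraints with a Slater point. It also holds if the Mangasarian–Fromovitz condition is satisfied at every feasible point.

Fix a feasible point $\bar x$ and put $g_0=f-f(\bar x)$. For $0\le i\le m$, let $a_i=\nabla g_i(\bar x)$, let $A_i$ be the Hessian of $g_i$, and define a form on $\mathbb R\times\mathbb R^n$ by
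$$G_i(v)=\tau^2g_i(\bar x)+\tau a_i^Td+\tfrac12d^TA_id,\qquad v=(\tau,d).$$
For $\tau\ne0$, this equals $\tau^2g_i(\bar x+d/\tau)$. Let $\Delta$ be the set of all $\mu=(\mu_0,\dots,\mu_m)\ge0$ with $\sum_i\mu_i=1$. Then $G_\mu=\sum_i\mu_iG_i$ is the homogenized Lagrangian.

**Theorem 3.1.** Under (R), the following are equivalent:

(a) $\bar x$ is a global solution to (4);

(b) $\max_{0\le i\le m}G_i(v)\ge0$ for all $v\in\mathbb R^{n+1}$;

(c) there is a sweep of $\mathbb R^{n+1}$ of depth at most $m(m-1)/2$ such that, on each member, some $G_\mu$ with $\mu\in\Delta$ is positive semidefinite.

**Proof.** If (b) fails, then by continuity it fails at a point with $\tau\ne0$. Then $\bar x+d/\tau$ is feasible and better than $\bar x$. Conversely, (b) gives $f\ge f(\bar x)$ at all strictly feasible points, and by (R) at all feasible points. The equivalence of (b) and (c) is Theorem 2.1. □

**Remark 3.1.** Each member $U$ in (c) defines an affine section $\{\bar x+d:(1,d)\in U\}$. If this section contains a strictly feasible point, then $\mu_0>0$. The Lagrangian dual bound of (4), restricted to that section, is then at least $f(\bar x)$. By (R) and weak duality, the optimal value of (4) is the infimum of these dual bounds.

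For two constraints, the sweep can be read off from the data at $\bar x$. Define
$$\ell_i(v)=\tau g_i(\bar x)+\tfrac12a_i^Td,\qquad V=\{v:\ell_0(v)=\ell_1(v)=\ell_2(v)=0\}.$$
The equation $\ell_i=0$ describes the polar hyperplane of $\bar x$ with respect to the quadric $g_i=0$.

**Theorem 3.2.** Let $m=2$, assume (R), and suppose that $\ell_0,\ell_1,\ell_2$ are not all zero. Then $\bar x$ is a global solution to (4) iff $V$ has codimension at most 2 and, for every $y\notin V$, there is $\mu\in\Delta$ such that
$$\sum_{i=0}^2\mu_i\ell_i(y)=0\quad\text{and}\quad G_\mu\text{ is positive semidefinite on }V+\mathbb Ry. \tag{5}$$

**Proof.** The subspaces $V+\mathbb Ry$ cover $\mathbb R^{n+1}$, so (5) implies Theorem 3.1(b). For the converse, apply Lemma 2.1 to $\mathcal Q=\{G_\mu:\mu\in\Delta\}$ and $p=(1,0)$. Here $G_i(p)=g_i(\bar x)\le0$ and $G_i(p,v)=\ell_i(v)$. Each $\mathcal Q_y$ has dimension at most 1. By Theorem 2.1 with depth 0, it contains a form that is positive semidefinite on all of $V+\mathbb Ry$. □

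A convex constraint with a Slater point has $\ell_i\ne0$. Hence Theorem 3.2 applies at every feasible point of every strictly feasible CDT problem, whichever constraints are binding.

Suppose now that both constraints are binding and that $a_1,a_2$ are linearly independent. This is the case in which Ref. 6 leaves a gap. The tangent cone $\Gamma=\{d:a_1^Td\le0,\ a_2^Td\le0\}$ is the union of the half-hyperplanes
$$\Gamma_s=\{d:(a_1^Td,a_2^Td)=-t(s,1-s)\text{ for some }t\ge0\},\qquad0\le s\le1.$$
For $\nu\in\mathbb R^2$, write $H_\nu=A_0+\nu_1A_1+\nu_2A_2$.

**Theorem 3.3.** Let $m=2$, and let $g_1,g_2$ be convex and binding at $\bar x$, with linearly independent gradients. Let $\bar x$ be a Karush–Kuhn–Tucker point with multipliers $\lambda_1,\lambda_2$. Then $\bar x$ is a global solution to (4) iff, for every $s\in(0,1)$, there is $\nu\ge0$ such that
$$s\nu_1+(1-s)\nu_2=s\lambda_1+(1-s)\lambda_2\quad\text{and}\quad H_\nu\text{ is }\Gamma_s\text{-copositive}. \tag{6}$$

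**Proof.** A direction with $a_1^Td<0$ and $a_2^Td<0$ yields a Slater point, so (R) holds. Write $\beta=(s,1-s)$.

(i) Let $\bar x$ be a global solution. We have $\ell_0=-\lambda_1\ell_1-\lambda_2\ell_2$. Apply (5) to $y=(0,d)$ with $a_i^Td=-\beta_i$ for $i=1,2$. This gives $\mu_0\beta^T\lambda=\beta_1\mu_1+\beta_2\mu_2$. Since $\beta>0$ and $\mu\ne0$, it follows that $\mu_0>0$. The subspace $V+\mathbb Ry$ contains $\{0\}\times\Gamma_s$, so $\nu=(\mu_1,\mu_2)/\mu_0$ satisfies (6).

(ii) Assume (6), and let $\bar x+d$ be strictly feasible. By convexity, $a_1^Td<0$ and $a_2^Td<0$. Hence $(a_1^Td,a_2^Td)=-t\beta$ for some $t>0$ and $s\in(0,1)$. With the corresponding $\nu$,
$$g_0(\bar x+d)\ge(g_0+\nu_1g_1+\nu_2g_2)(\bar x+d)=-t\beta^T(\nu-\lambda)+\tfrac12d^TH_\nu d\ge0.$$
Now use (R). □

The constant choice $\nu=\lambda$ gives the sufficient condition of Ref. 6. The following example needs a varying multiplier.

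**Example 3.1.** For $n\ge2$, minimize $x_1+x_2-\frac32x_1^2$ subject to $\frac12\|x\|^2-x_i\le0$, $i=1,2$. At $\bar x=0$ we have $\lambda=(1,1)$, and $H_\lambda=2I-3e_1e_1^T$ is not $\Gamma$-copositive. Take $\nu=(0,1/(1-s))$. For $d\in\Gamma_s$ with $(d_1,d_2)=t(s,1-s)$,
$$(1-s)\,d^TH_\nu d\ge t^2\bigl[s^2+(1-s)^2-3s^2(1-s)\bigr]\ge t^2(1/2-4/9)\ge0.$$
So $\bar x$ is a global solution.

**Remark 3.2.** If (6) fails for some $s$, one can escape from $\bar x$. Put $c=\beta^T\lambda$. The admissible $\nu$ form the segment with endpoints $(c/\beta_i)e_i$. By Theorem 2.1 with $m=1$, there is $d$ in the span of $\Gamma_s$ with
$$d^TA_0d+(c/\beta_i)\,d^TA_id<0,\qquad i=1,2.$$
After perturbing and rescaling $d$, we may assume $a_i^Td=-\beta_i$. By convexity of the constraints, $d^TA_0d<0$. Substitution shows that $\bar x+td$ is strictly feasible and better than $\bar x$ for $t$ slightly larger than $2c/|d^TA_0d|$.

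## 4. Reduction to Finitely Many Copositivity Conditions

We return to arbitrary $m$. A sweep may have infinitely many members, but finitely many can be thickened into polyhedral cones that cover the space. The number of facets then depends only on the depth.

**Lemma 4.1.** Given a sweep of $W$ of depth at most $D$ and an integer $k\ge3$, one can cover $W$ by at most $k^D$ cones with the following properties. Each cone $\Gamma$ is cut out of $W$ by at most $2D$ linear inequalities, and some member $U$ of the sweep satisfies
$$\operatorname{dist}(v,U)\le(\pi D/k)\|v\|,\qquad\text{for all }v\in\Gamma.$$

**Proof.** For the sweep $\{W\}$, take $\Gamma=W$. Otherwise, let $X$ be the axis of the first pencil. Divide the plane $W\cap X^\perp$ into $k$ equal sectors. For a sector $S$, let $H$ be the hyperplane spanned by $X$ and the bisector of $S$, and let $P$ be the orthogonal projection onto $H$. The wedge $S+X$ is given by two inequalities, and $\|v-Pv\|\le(\pi/k)\|v\|$ on it.

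By induction, cover $H$ by at most $k^{D-1}$ cones $\Gamma'$. The cones $\{v\in S+X:Pv\in\Gamma'\}$ cover $W$. The distance bound follows from the triangle inequality and $\|Pv\|\le\|v\|$. □

**Lemma 4.2.** Let $Q_0,\dots,Q_m$ be forms on $\mathbb R^N$ of spectral norm at most $\rho$, with $\max_iQ_i\ge0$ everywhere. Put $D=m(m-1)/2$ and let $\epsilon>0$. Then $\mathbb R^N$ is covered by at most $(3+2\pi D\rho/\epsilon)^D$ cones $\Gamma_j$, each given by at most $2D$ linear inequalities, such that $\sum_i\mu_i^jQ_i+\epsilon I$ is $\Gamma_j$-copositive for some $\mu^j\in\Delta$.

**Proof.** Apply Lemma 4.1 with $k=3+\lfloor2\pi D\rho/\epsilon\rfloor$ to the sweep of Theorem 2.1. Let $U$ be the member associated with $\Gamma_j$, and let $Q$ be a convex combination that is positive semidefinite on $U$. For $v\in\Gamma_j$ with orthogonal projection $v'$ onto $U$,
$$Q(v)=Q(v')+Q(v-v',v+v')\ge-2\rho(\pi D/k)\|v\|^2\ge-\epsilon\|v\|^2. \qquad\square$$

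**Theorem 4.1.** Assume (R). Put $D=m(m-1)/2$ and $\rho=\max_i\|G_i\|$. Then $\bar x$ is a global solution to (4) iff, for every $\epsilon>0$, there are at most $(3+2\pi D\rho/\epsilon)^D$ cones $\Gamma_j$ covering $\mathbb R^{n+1}$, each given by at most $m(m-1)$ linear inequalities, and multipliers $\mu^j\in\Delta$, such that
$$G_{\mu^j}+\epsilon I\text{ is }\Gamma_j\text{-copositive for all }j.$$

**Proof.** Necessity follows from Theorem 3.1(b) and Lemma 4.2. Conversely, the conditions give $\max_iG_i(v)\ge-\epsilon\|v\|^2$ for every $\epsilon>0$, which is Theorem 3.1(b). □

The tolerance can be removed when the second-order sufficient condition for local optimality holds. Let $J$ be the set of binding constraints. Call a Karush–Kuhn–Tucker point *nondegenerate* if it has a multiplier $\lambda$ with $\lambda_i>0$ for all $i\in J$, such that $H_\lambda=A_0+\sum_{i\ge1}\lambda_iA_i$ is positive definite on $\Gamma^*=\{d:a_i^Td=0,\ i\in J\}$.

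**Theorem 4.2.** Suppose that one of the constraints in (4) is strictly convex, and let $\bar x$ be a nondegenerate Karush–Kuhn–Tucker point. The following are equivalent:

(a) $\bar x$ is the unique global solution to (4);

(b) the half-space $\tau\ge0$ is covered by finitely many cones $\Gamma_j$, each given by at most $m^2+m+2$ linear inequalities, and there are $\mu^j\in\Delta$ such that $G_{\mu^j}$ is $\Gamma_j$-copositive and vanishes on $\Gamma_j$ only where $d=0$.

**Proof.** Assume (b), and let $\bar x+d\neq\bar x$ be feasible. Then $v=(1,d)$ lies in some $\Gamma_j$, and $\mu_0^jg_0(\bar x+d)\ge G_{\mu^j}(v)>0$. This proves (a).

Now assume (a). If $J$ is empty, then $a_0=0$ and $A_0$ is positive definite, so $G_0$ serves on the whole half-space. Let $J$ be nonempty. We have
$$\max_{0\le i\le m}G_i(v)>0,\qquad\text{whenever }d\ne0. \tag{7}$$
For $\tau\neq0$ this follows from (a), and for $\tau=0$ from the strictly convex constraint.

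Put $\omega(d)=\max_{i\in J}|a_i^Td|$. By nondegeneracy and compactness of the unit sphere, there are $c>0$ and $0<\eta\le\min_{i\in J}\lambda_i$ such that
$$\tfrac12d^T(H_\lambda\pm\eta A_i)d+c\,\omega(d)^2>0,\qquad\text{for all }d\ne0,\ i\in J. \tag{8}$$
Let $\delta=\eta/c$. For each $i\in J$ and $\sigma=\pm1$, put $b=\sigma a_i$ and
$$C'=\{v:\omega(d)\le b^Td\le\delta\tau\},\qquad C''=\{v:0\le\delta\tau\le b^Td\}.$$
These cones cover the half-space, since $b^Td=\omega(d)$ for some choice of $i$ and $\sigma$.

*The cones $C'$.* Each is given by at most $2m+1$ linear inequalities. Take $\mu=(1,\lambda+\sigma\eta e_i)\ge0$, to be scaled into $\Delta$ afterwards. The Karush–Kuhn–Tucker conditions give
$$G_\mu(v)=\eta\tau\,b^Td+\tfrac12d^T(H_\lambda+\sigma\eta A_i)d.$$
On $C'$, the first term is at least $c\,\omega(d)^2$. By (8), $G_\mu$ has the required properties on $C'$.

*The cones $C''$.* The form $G_{m+1}(v)=\tau(\delta\tau-b^Td)$ is nonpositive on $C''$, and positive when $d=0$ and $\tau\ne0$. By (7) and compactness, there is $\epsilon>0$ with $\max_{0\le k\le m+1}G_k(v)\ge2\epsilon\|v\|^2$ for all $v$.

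Apply Lemma 4.2 to the $m+2$ forms $G_k-2\epsilon I$. This gives a finite cover by cones with at most $m(m+1)$ inequalities, on each of which a convex combination satisfies
$$\sum_{k=0}^{m+1}\mu_kG_k(v)\ge\epsilon\|v\|^2.$$
Intersect these cones with $C''$, which adds two inequalities, and discard intersections equal to $\{0\}$. On each remaining cone, the term $\mu_{m+1}G_{m+1}$ can be dropped. In particular $(\mu_0,\dots,\mu_m)\ne0$, and scaling it into $\Delta$ completes the proof. □

The copositivity conditions above are small in the following sense. If a cone is given by $r$ inequalities, it is invariant under translation by a subspace of codimension at most $r$. The form must be positive semidefinite on that subspace, and minimizing over it leaves a problem in at most $r$ variables. Each test therefore consists of linear algebra of order $n$ and a copositivity problem of order $O(m^2)$.

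Some questions remain open. For $m\ge3$, the later axes in Theorem 2.1 come from minimizers of auxiliary problems, so the proof gives no efficient way of finding them. The smallest depth that always suffices lies between $m-1$ and $m(m-1)/2$, and is determined here only for $m\le3$. Finally, we do not know whether one fixed subspace $V$ of bounded codimension suffices for $m=3$ and $m=4$.
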